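\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lam}{\overline{\lambda}}
\newcommand{\al}{\overline{\alpha}}
\newcommand{\am}{\alpha_{\max}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Storage Requirements of Delay-Optimal Energy Harvesting Wireless Systems with Bursty Data:\\ A Threshold at Tail Index Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the minimum average delay of an energy harvesting link approaches its limit as the battery capacity $B$ grows. The model is that of Zhang and Lau, with Rayleigh fading, logarithmic rates, i.i.d.\ data arrivals and block i.i.d.\ harvests. We assume bounded harvests, a fixed load below capacity, and arrivals $A$ with a finite moment of some order above two. The delay penalty of finite storage is always $\Omega(B^{-2})$, and it is $\Theta(B^{-2})$ if and only if $\Pr[A>x]=O((\log x/x)^6)$. If the tail of $A$ is regularly varying with index $-a$, where $2<a<6$, the excess mean backlog is asymptotic to $4\mu(a-2)^{-2}B\Pr[A>\sqrt{\mu B/2}\,\log B]$. Here $\mu$ is the multiplier of the average power constraint, so the harvest enters only through its mean. We also show that, in the worst case over arrival laws with a given mean, the closed-form policy of Zhang and Lau is a factor $\Omega(\log B)$ from optimal, while a simple policy with fixed storage is within a factor $O(\log B)$.
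\end{abstract}

\section{Introduction}
A transmitter that runs on harvested energy needs a battery for two reasons. The supply fluctuates, and so does the demand, because a burst of data should be sent at high power. Dimensioning rules usually address the first reason. In \cite{ZL}, Zhang and Lau formulate delay-optimal power control with finite storage, a general bursty data source and harvests that are constant over blocks of $N$ slots. They derive a closed-form policy from a fluid model. From their stability analysis they draw the guideline that the battery should hold at least on the order of one block of harvest. Both the policy and the guideline depend on the data source only through its mean.

In this paper, we ask how much storage is needed to bring the delay close to its limiting value in that model, and how much the closed-form policy can be improved. Both answers depend on the burstiness of the data.

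Several works study delay with harvested energy. In \cite{SMJG}, the authors give throughput-optimal policies and prove that the greedy policy minimizes delay for linear rates. In \cite{LDC}, the authors optimize delay with a backup supply, and \cite{SM} shows that delay-optimal policies need not be monotone. Large-battery rates are known for other objectives. In \cite{HN}, a Lyapunov method loses $O(1/B)$ in utility, and in \cite{SK} a two-level policy loses $\Theta(B^{-2}\log^2B)$. In \cite{CM}, the authors bound the excess distortion of a sensor between $\Omega(B^{-2})$ and $O(B^{-2}\log^2B)$, following the buffer analysis of \cite{Tse}. The results of \cite{SK} and \cite{CM} are the closest to ours. They suggest an inverse-square law that is governed by variances. We prove such a law for delay, without logarithmic factors, and find exactly when it holds. It can fail even if the arrivals have five finite moments. We are not aware of an earlier result of this kind. There are three technical challenges.

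\begin{itemize}
\item \textbf{Challenges due to the Unknown Benchmark:} The optimal policy with unlimited storage has no closed form. We must measure a vanishing distance from it using only structural properties.
\item \textbf{Challenges due to Rare Bursts:} The critical bursts have size of order $\sqrt B\log B$. Each causes a total backlog cost of order $B\log B$, of which only order $B$ is due to the battery. First-order fluid estimates of the cost cannot resolve this difference.
\item \textbf{Challenges due to Battery Control:} To attain the exact constant, the battery must be almost full when a burst arrives. Yet it must rarely overflow, and its increments may have infinite variance.
\end{itemize}

We address these by writing the excess backlog of any policy as a sum of nonnegative regrets relative to a system in which energy has a price. This gives lower bounds for all causal policies (Theorem~\ref{th:low}), a matching policy (Theorem~\ref{th:up}) and the storage law (Theorem~\ref{th:main}). Theorem~\ref{th:log} gives the comparison with \cite{ZL}.

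Some of our tools are borrowed. The priced system and the drift method for inverse-square bounds appear in \cite{BG} and \cite{Tse}. Fluid estimates of value functions for power control appear in \cite{Chen}. Our fallback rule adapts the best-effort scheme of \cite{OU}. The principle that one large arrival determines a large area under a heavy-tailed workload is known for queues with a constant service rate \cite{BBP}.

\section{System Model}
\subsection{Physical Layer and Queue Dynamics}
We take the slot duration as the unit of time and use natural logarithms. The battery capacity $B$ is denoted by $N_E$ in \cite{ZL}. Let $X_n$ and $Z_n$ be the data and the energy left after slot $n$, with $X_0=Z_0=0$. In slot $n$, data $A_n$ and energy $\alpha_n$ arrive, so that
\begin{equation}
Q_n=X_{n-1}+A_n,\qquad E_n=\min\{Z_{n-1}+\alpha_n,B\}.
\end{equation}
The transmitter observes the channel power gain $H_n$, spends $p_n\le E_n$, and sends up to $r_n=\log(1+H_np_n)$ nats.

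We count power beyond what empties the queue as discarded energy. We also allow energy to be discarded at will, since a controller can simulate this by ignoring it. Thus $r_n\le Q_n$ and
\begin{equation}\label{dyn}
X_n=Q_n-r_n,\qquad Z_n=Z_{n-1}+\alpha_n-p_n-O_n,
\end{equation}
where $O_n\ge0$ is the energy that overflows or is discarded.

\subsection{Channel, Data and Energy Sources}
The three sources are independent, and the following assumptions hold throughout.
\begin{Assumption}[Channel]
The $H_n$ are i.i.d.\ exponential with mean one.
\end{Assumption}
\begin{Assumption}[Data Source]\label{as:data}
The $A_n\ge0$ are i.i.d.\ with mean $\lam>0$, and $\E A^b<\infty$ for some $b>2$.
\end{Assumption}
\begin{Assumption}[Energy Source and Load]\label{as:load}
The harvest $\alpha_n\in[0,\am]$ is constant on blocks of $N$ slots and i.i.d.\ across blocks, with mean $\al$. The load is below the ergodic capacity:
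\[
\lam<\sup\{\E\log(1+Hp(H)):\ p\ge0,\ \E p(H)\le\al\}.
\]
\end{Assumption}
We write $\Fb(x)=\Pr[A>x]$ and fix an interval $\mathcal I=[q_-,q_+]\subset(0,\infty)$ with $\Pr[A\in\mathcal I]>0$. The letters $c$ and $C$ denote positive constants that do not depend on $B$ and may change from line to line.

\section{Delay-Optimal Problem Formulation}
\subsection{Problem Formulation}
Let $\F_n$ contain the gains, arrivals, harvests and any independent randomization up to slot $n$. A policy chooses $\F_n$-measurable actions.
\begin{Problem}[Minimum Delay with Finite Storage]
Find the behavior, as $B\to\infty$, of
\begin{equation}
D(B)=\inf_{\text{policies}}\ \limsup_{t\to\infty}\frac1t\sum_{n=1}^t\frac{\E Q_n}{\lam}.
\end{equation}
\end{Problem}
The function $D$ is nonincreasing, and we denote its limit by $D(\infty)$. Unlike \cite{ZL}, we let the transmitter observe the harvests directly, and we require neither a unichain policy nor a finite second moment of the backlog.

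\subsection{A Fallback Rule and Regular Policies}
By Assumption~\ref{as:load}, there are $\eta>0$ and a water-filling rule $p^{\rm wf}(h)=(w_0-1/h)^+$ with mean power below $(1-\eta)\al$ and mean rate above $\lam$. Divide time into \emph{frames} of $L$ slots, where $L\ge2$ is a multiple of $N$.

In each frame, the \emph{fallback rule} opens an empty account and credits it with $(1-\eta)\alpha_n$ in every slot. It offers the power $p^{\rm wf}(H_n)$, and debits the account, whenever the balance suffices. By the strong law of large numbers, the balance in the $i$-th slot exceeds $w_0$ with probability tending to one as $i\to\infty$. We fix $L$ so large that the mean service offered in a frame exceeds $\lam L$ and this probability is positive at $i=L$. The rule is feasible if $B\ge L\am$. Started with energy $z$, it keeps the battery at or above $\min\{z,B-L\am\}$.

\begin{Definition}[Regular Policy and Cycle]
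Let $\widehat A_k$ be the total data arriving in frame $k$. A policy is \emph{regular} if there are constants $q_0,\pi_0>0$ and bounded i.i.d.\ variables $R_k\ge0$, determined by the gains and harvests of frame $k$, such that $\E R_k>\lam L$,
\begin{equation}\label{reg}
X_{kL}\le\max\{X_{(k-1)L}-R_k,\ q_0\}+\widehat A_k,
\end{equation}
and $\Pr[X_{kL}=0\,|\,\F_{(k-1)L}]\ge\pi_0$ whenever $X_{(k-1)L}\le q_0+\sup R_k$. A \emph{cycle} ends at $T=\min\{kL:k\ge1,\ X_{kL}=0\}$. Its \emph{size} is $S=X_0+\sum_{n\le T}(1+A_n+H_n)$.
\end{Definition}
The fallback rule is regular. Indeed, we may take for $R_k$ the offered service, truncated at a large constant, and a large gain in the last slot empties any bounded backlog. In the absence of an energy constraint, the rule that always offers $p^{\rm wf}$ is regular for the same reason.

\begin{Lemma}[Cycle Moments]\label{le:cyc}
If $b\ge2$ and $\E A^b<\infty$, a regular policy started from $X_0=x$ satisfies $\E S^b\le C(1+x)^b$. The constant depends on the policy only through $q_0$, $\pi_0$ and the law of $R_k$.
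\end{Lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\section{Priced System and Priority Function}
In the \emph{priced system} there is no battery, and slot $n$ costs $Q_n+\mu p_n$ for a price $\mu>0$. We write $U'$ for the right derivative of a convex function $U$.

\begin{Lemma}[Priority Function]\label{le:U}
For each $\mu>0$ there are a number $g=g(\mu)$ and a convex function $U$, with $U(0)=0$ and $U'\ge1$, such that
\begin{equation}\label{acoe}
g+U(x)=\E\Big[Q+\min_{0\le r\le Q}\Big\{\mu\frac{e^r-1}{H}+U(Q-r)\Big\}\Big],\qquad Q=x+A.
\end{equation}
Moreover, $U(x)\sim x^2/(2\log x)$ and $U'(x)\sim x/\log x$ as $x\to\infty$.
\end{Lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

The unique minimizer $r^*(q,h)$ defines the \emph{priced policy}. Its power is $p^*=(e^{r^*}-1)/h$ and its level is $w=p^*+1/h=e^{r^*}/h$. The first-order conditions are
\begin{align}
r^*>0&\ \Longrightarrow\ \mu w\le U'(q-r^*)\le U'(q),\label{F1}\\
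r^*<q&\ \Longrightarrow\ \mu w\ge U'(x)\quad\text{for all }0\le x<q-r^*.\label{F2}
\end{align}
In particular,
\begin{equation}\label{F3}
\mu p^*\le U'(q)\le C(1+q),\qquad r^*\le\log^+\frac{hU'(q)}{\mu},\qquad r^*=q\ \text{ if }h\ge\mu e^q.
\end{equation}
Comparing (\ref{F1}) at one state with (\ref{F2}) at another shows that $r^*$ and $q-r^*$ are nondecreasing in $q$, and that
\begin{equation}\label{F4}
0\le r^*(q,he^u)-r^*(q,h)\le u\qquad(u\ge0).
\end{equation}
By (\ref{F2}), $r^*\ge3\lam$ when $h\ge1$ and $q$ is large. Together with (\ref{F3}), this makes the priced policy regular, with $R_k$ equal to $3\lam$ times the number of slots of frame $k$ in which $H_n\ge1$. Let $\Qb_\mu$ and $\Pb_\mu$ be its long-run mean backlog and power.

For an arbitrary policy, evaluate $r_n^*$, $p_n^*$ and $w_n$ at the actual state $(Q_n,H_n)$, and put $X_n^*=Q_n-r_n^*$. The \emph{regret} in slot $n$ is
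\begin{equation}
\rho_n=\mu(p_n-p_n^*)+U(X_n)-U(X_n^*)\ge0.
\end{equation}
Let $v_n=p_n+1/H_n$, so that $r_n-r_n^*=\log(v_n/w_n)$. By (\ref{F1}), (\ref{F2}) and convexity, $U(X_n)-U(X_n^*)\ge-\mu w_n(r_n-r_n^*)$. Hence
\begin{equation}\label{R1}
\rho_n\ge\mu\Big(v_n-w_n-w_n\log\frac{v_n}{w_n}\Big)\ge\mu\big(\sqrt{v_n}-\sqrt{w_n}\big)^2.
\end{equation}

\begin{Lemma}[Relationship between the Two Systems]\label{le:id}
There is a price $\mu>0$ with $\Pb_\mu=\al$. For this price, every policy with battery capacity $B$ satisfies
\begin{equation}\label{id}
\sum_{n\le t}\E Q_n=t\Qb_\mu+\sum_{n\le t}\E[\rho_n+\mu O_n]+\mu\E Z_t-\E U(X_t).
\end{equation}
If the policy has finite average delay, then $\E U(X_t)=o(t)$.
\end{Lemma}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\section{Delay Penalty of Finite Storage}
Fix a price as in Lemma~\ref{le:id}. It is determined from $\al$ and the law of $A$ alone. Define
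\begin{equation}
\Delta(B)=\lam D(B)-\Qb_\mu,\qquad x_B=\sqrt{\mu B/2}\,\log B,\qquad \psi(y)=y\log y-y+1.
\end{equation}
These quantities have the following interpretation. The priced policy clears a large burst $x$ at a rate of about $\log x$, and it spends about $x^2/(2\mu\log^2x)$ units of energy in doing so. A burst of size $x_B$ therefore uses up one battery. A burst of size $\sqrt y\,x_B$ calls for $y$ batteries, and serving it with one causes a regret of about $\mu B\psi(y)$.

\subsection{Lower Bounds for All Policies}
\begin{Theorem}[Lower Bounds]\label{th:low}
As $B\to\infty$, the following hold.
\begin{enumerate}
\item $\Delta(B)\ge cB^{-2}$.
\item For every fixed $K>1$,
\[
\Delta(B)\ge(1-o(1))\,\mu B\,\E\big[\psi(\min\{A/x_B,K\}^2);\ A\ge(1+1/K)x_B\big].
\]
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\subsection{A Matching Power Control Policy}\label{sec:pol}
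The policy works cycle by cycle. It follows the priced policy, but reduces the power after a burst that the battery cannot afford. A small perturbation in the first slot of each cycle steers the battery.

\begin{Definition}[Budgeted Cycle]\label{de:bud}
Fix small $\epsilon,\gamma>0$. Given the initial energy $z$ and a steering parameter $u\in[-1,1]$, number the slots of the cycle from $1$ and put
\[
s=z^{1/2-2\gamma},\quad m=z^{1/2+\gamma},\quad M_n=\min\Big\{m,\max_{k\le n}A_k\Big\},\quad \theta_n=\min\Big\{1,\frac{(1-\epsilon)x_z^2}{M_n^2}\Big\}.
\]
The \emph{nominal action} is the rate $r^*(A_1,H_1e^u)$ if $n=1$ and $A_1\in\mathcal I$. Otherwise it is the power $\theta_np_n^*$ if $Q_n>s$, and $p_n^*$ if $Q_n\le s$. If a nominal action would raise the energy spent in the cycle above $z$, the policy \emph{switches}: it is silent for the rest of the frame, and then follows the fallback rule until the cycle ends.
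\end{Definition}

The complete policy has further parameters $\beta\in(0,1]$, $\delta\in(0,1/10)$, $K$ and $z_0$. Let
\[
d(z)=1+\min\{z,B-z\},\qquad \mathcal Z=[(1-3\delta)B,\ (1-\delta/3)B].
\]
The policy proceeds in steps. Each step starts at a frame boundary with an empty data queue and some energy $z$.
\begin{itemize}
\item \emph{Interior step}, $d(z)>z_0$: run a budgeted cycle. Use $u=0$ if $z\in\mathcal Z$, $u=-Kd(z)^{-\beta}$ if $z$ is below $\mathcal Z$, and $u=Kd(z)^{-\beta}$ if $z$ is above $\mathcal Z$.
\item \emph{Lower boundary step}, $1+z\le z_0$: stay silent for whole frames until the battery holds at least $2z_0$. Then follow the fallback rule until a frame ends with an empty data queue.
\item \emph{Upper boundary step}, $1+B-z\le z_0$: discard energy down to $B-2z_0$. This takes no time.
\end{itemize}

\begin{Theorem}[Achievable Penalty]\label{th:up}
Let $2<a\le6$ and $\nu=a/2-1$.
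\begin{enumerate}
\item If $\Fb(x)=O((\log x/x)^a)$, then $\Delta(B)=O(B^{-\nu})$.
\item If $a<6$ and $\Fb$ is regularly varying with index $-a$, then $\Delta(B)\le(1+o(1))\,\nu^{-2}\mu B\Fb(x_B)$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\subsection{The Storage Law and Design Insights}
We use two standard facts \cite[Sec.~1.5]{BGT}. If $\phi$ is regularly varying with index $-a$, then $\phi(tx)/\phi(x)\to t^{-a}$ locally uniformly in $t>0$. Also, for each $\delta'>0$, Potter's bound $\phi(tx)/\phi(x)\le2\max\{t^{-a+\delta'},t^{-a-\delta'}\}$ holds once $x$ and $tx$ are large.

\begin{Theorem}[Storage Law]\label{th:main}
We have $\Delta(B)=\lam\,(D(B)-D(\infty))$, and the following hold.
\begin{enumerate}
\item For $2<a\le6$, $\Delta(B)=O(B^{1-a/2})$ if and only if $\Fb(x)=O((\log x/x)^a)$.
\item $\Delta(B)=\Theta(B^{-2})$ if and only if $\Fb(x)=O((\log x/x)^6)$.
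\item If $\Fb$ is regularly varying with index $-a$ and $2<a<6$, then
\begin{equation}\label{law}
D(B)-D(\infty)\sim\frac{4\mu}{\lam\,(a-2)^2}\;B\,\Pr\Big[A>\sqrt{\mu B/2}\,\log B\Big].
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
By Assumption~\ref{as:data}, part 1 of Theorem~\ref{th:up} applies for some $a>2$. With Theorem~\ref{th:low}, this gives $\Delta(B)\to0$, so $\Qb_\mu=\lam D(\infty)$.

Theorem~\ref{th:low} with $K=2$ gives $\Delta(B)\ge cB\Fb(2x_B)$. If $x=2x_B$, then $\sqrt B=\Theta(x/\log x)$. This proves necessity in part 1, and Theorem~\ref{th:up} proves sufficiency. Part 2 follows from the case $a=6$ and the bound $\Delta(B)\ge cB^{-2}$.

For part 3, Theorem~\ref{th:low} and regular variation give
\[
\liminf_{B\to\infty}\frac{\Delta(B)}{\mu B\Fb(x_B)}\ge\int_{(1+1/K)^2}^{\infty}\psi(\min\{y,K^2\})\,\frac a2\,y^{-a/2-1}\,dy.
\]
As $K\to\infty$, the integral tends to $\int_1^\infty y^{-a/2}\log y\,dy=4/(a-2)^2$. Theorem~\ref{th:up} gives the matching upper bound.
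\end{IEEEproof}

\begin{Remark}[Dimensioning the Battery]
Suppose that $\Fb(x)\sim c_Ax^{-a}$. The least capacity with $D(B)\le D(\infty)+\varepsilon$ has order $\varepsilon^{-1/2}$ if $a\ge6$, and order $(\varepsilon\log^a(1/\varepsilon))^{-2/(a-2)}$ if $2<a<6$. For $a=3$ it is almost $\varepsilon^{-2}$. The right side of (\ref{law}) does not involve the block length $N$, and it is unchanged if the harvest is constant. For these sources, the data determines the asymptotic storage requirement.
\end{Remark}

\section{Comparison with the Closed-Form Policy}
The policy of \cite[Corollaries 2--4]{ZL} spends all stored energy whenever $E_n\ge e^{th}$, where $e^{th}$ depends only on $\lam$. Its battery level and its power therefore never exceed $e^{th}+\am$, however large $B$ is. Its delay is at least $D(e^{th}+\am)$, which exceeds $D(\infty)$ by Theorem~\ref{th:low} and the monotonicity of $D$. The next theorem shows that the ratio is unbounded.

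\begin{Theorem}[Largest Gain from Storage]\label{th:log}
Fix $\lam$ and the energy source. There is a constant $C$, independent of the arrival law, such that the following hold for all large $B$.
\begin{enumerate}
\item For every arrival law that satisfies Assumption~\ref{as:data}, the fallback rule has delay at most $C\,D(B)\log B$.
\item There is a two-valued arrival law with mean $\lam$, depending on $B$, for which $D(B)\le C$, while every policy whose power never exceeds $\bar p$ has delay at least $\log B/(2\lam\log(1+\bar p))$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

Taking $\bar p=e^{th}+\am$ shows that the closed-form policy can be improved by a factor $\Omega(\log B)$. Taking $\bar p=B_0$, for any fixed $B_0\ge L\am$, shows that the supremum of $D(B_0)/D(B)$ over these arrival laws is $\Theta(\log B)$.

\section{Summary}
We characterized the delay penalty of finite storage at a fixed load with bounded block i.i.d.\ harvests. It obeys an inverse-square law exactly when $\Fb(x)=O((\log x/x)^6)$. For regularly varying tails with $2<a<6$, it is dominated by single bursts of size of order $\sqrt B\log B$, and (\ref{law}) gives its exact asymptotics. We did not identify the constant in the inverse-square regime or the speed of convergence in (\ref{law}).

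\section*{Appendix A: Proof of Lemma \ref{le:cyc}}
We use two results on sums of i.i.d.\ variables $Y_k$, for $b\ge1$ \cite[Chaps.~1 and 3]{Gut}. First, if $\E Y>0$ and $\E(Y^-)^b<\infty$, the first passage time $\tau(x)$ above $x\ge0$ has a finite $b$-th moment. Subadditivity then gives $\|\tau(x)\|_b\le C(1+x)$. Second, $\|\sum_{k\le\tau}Y_k\|_b\le C_b\|Y\|_b\|\tau\|_b$ for every stopping time $\tau\ge1$.

Call a frame a \emph{trial} if it starts with backlog at most $q_1=q_0+\sup R_k$. In any other frame, the increment of the backlog is at most $\widehat A_k-R_k$. The first result, with $Y_k=R_k-\widehat A_k$, shows that the time to the first trial has $L^b$ norm at most $C(1+x)$. A trial leaves a backlog of at most $q_1+\widehat A_k$, so the time from one trial to the next has a bounded conditional $b$-th moment. The $i$-th trial starts before $T$ with probability at most $(1-\pi_0)^{i-1}$, and this event is known when it starts. Minkowski's inequality gives $\|T\|_b\le C(1+x)$. The second result, with $Y_n=1+A_n+H_n$, bounds $S$.

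\section*{Appendix B: Proof of Lemma \ref{le:U}}
\emph{Step 1, Existence:} Let $U_\zeta(x)$ be the optimal cost of the priced system with discount factor $\zeta<1$ and $X_0=x$. It is finite and satisfies the discounted Bellman equation. It is convex, because the constraints are linear and the cost is convex in $x$ and the rates. A smaller queue can copy the rates of a larger one, truncated at its own backlog, so $U_\zeta(y)-U_\zeta(x)\ge y-x$ for $y\ge x$.

Offering $p^{\rm wf}$ for one cycle and using Lemma~\ref{le:cyc} gives $U_\zeta(x)\le C(1+x)^2+\zeta U_\zeta(0)$. Thus $(1-\zeta)U_\zeta(0)$ is bounded, and the increasing convex functions $U_\zeta-U_\zeta(0)$ are bounded by $C(1+x)^2$. Along a sequence $\zeta\uparrow1$, the former converges to some $g$ and the latter converge locally uniformly to some $U$. Dominated convergence gives (\ref{acoe}). Iterating it, we get
\begin{equation}\label{iter}
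U(x)\le\E_x\Big[\sum_{n\le t}(Q_n+\mu p_n-g)+U(X_t)\Big]
\end{equation}
for every policy, with equality for the priced policy.

\emph{Step 2, Lower Estimate:} Take $t=\lfloor x/\log x\rfloor$. We have $\sum_{n\le t}Q_n\ge tx-\sum_{k\le t}(t-k)r_k$. Maximizing over $r_k$ shows that $(t-k)r_k-\mu p_k\le(t-k)\log^+(tH_k/\mu)$. Equality in (\ref{iter}) gives
\[
U(x)\ge tx-\tfrac12t^2(\log t+C)-gt=(1-o(1))\,x^2/(2\log x).
\]

\emph{Step 3, Upper Estimate:} Offer the constant power $x/\log^2x$. The offered rate has mean $\ell\sim\log x$. Its variance is bounded, since it is a $1$-Lipschitz function of $\log H$. Take $t=\lceil x/\ell\rceil$. Then $\|X_n\|_2\le(x-n\ell)^++Ct$ for $n\le t$, and (\ref{iter}) gives $U(x)\le x^2/(2\ell)+O(t^2)$.

Hence $U(x)\sim x^2/(2\log x)$. By convexity, $U'(x)$ lies between the difference quotients on $[(1-\delta')x,x]$ and $[x,(1+\delta')x]$. Letting $x\to\infty$ and then $\delta'\to0$ gives $U'(x)\sim x/\log x$.

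\section*{Appendix C: Proof of Lemma \ref{le:id}}
\emph{Step 1, Splitting the Priority Function:} Fix any $\mu>0$. Under the priced policy, let $T_0\le T$ be the first $n\ge1$ with $X_n=0$, and define
\[
J(x)=\E_x\sum_{n\le T_0}(Q_n-\Qb_\mu),\qquad W(x)=\E_x\sum_{n\le T_0}(p_n^*-\Pb_\mu).
\]
By Lemma~\ref{le:cyc} and (\ref{F3}), both are $O(1+x^2)$. The renewal reward theorem gives $J(0)=W(0)=0$. Conditioning on the first slot then gives $J(x)=\E_x[Q_1-\Qb_\mu+J(X_1)]$, and likewise for $W$. We may apply optional stopping to these equations and to (\ref{acoe}) within a cycle, since all terms are dominated by $CS^2$. This yields $g=\Qb_\mu+\mu\Pb_\mu$ and $U=J+\mu W$.

Run two copies from $x<y$ with the same arrivals and gains, until the upper one empties. The upper copy always has at least as much backlog and power, so the lower one is then empty too. Optional stopping shows that $W$ is nondecreasing and that $J(y)-J(x)\ge y-x$. Therefore
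\begin{equation}\label{JU}
y-x\le J(y)-J(x)\le U(y)-U(x),\qquad 0\le\mu W\le U.
\end{equation}

\emph{Step 2, Identities for an Arbitrary Policy:} Put $j_n=J(X_n)-J(X_n^*)$. The one-step equations say that
\begin{equation}\label{mart}
Q_n+\mu p_n-g+U(X_n)-U(X_{n-1})-\rho_n\quad\text{and}\quad Q_n-\Qb_\mu+J(X_n)-J(X_{n-1})-j_n
\end{equation}
are martingale differences. By (\ref{JU}), $|j_n|\le|U(X_n)-U(X_n^*)|\le\rho_n+\mu|p_n-p_n^*|$. We claim that
\begin{equation}\label{R2}
|j_n|\le2\rho_n+2\sqrt{U'(Q_n)\rho_n}.
\end{equation}
If $r_n^*>0$, then (\ref{R1}) gives $\mu|v_n-w_n|\le\rho_n+2\sqrt{\mu w_n\rho_n}$, and (\ref{F1}) applies. If $r_n^*=0<Q_n$, let $U'_-$ be the left derivative at $Q_n$. Then $|j_n|\le U'_-r_n$, while (\ref{R1}) and (\ref{F2}) give $\rho_n\ge\mu w_nr_n^2/2\ge U'_-r_n^2/2$. This proves (\ref{R2}).

We also have $\rho_n\le\mu p_n+U'(Q_n)r_n^*$. Within a cycle, $T$, $Q_n$ and $H_n$ are at most $S$. So by (\ref{F3}), any policy with $p_n\le C(1+Q_n)$ satisfies
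\begin{equation}\label{path}
\sum_{n\le T}(Q_n+p_n)\le CS^2,\qquad\sum_{n\le T}(\rho_n+|j_n|)\le CS^2\log(2+S).
\end{equation}
For such policies, optional stopping at $T$ applies to (\ref{mart}) whenever $S$ has a finite moment of order above two.

\emph{Step 3, Choice of the Price:} By Step 2, the priced policy for another price $\mu'$ has mean regret $\bar\rho=\Qb_{\mu'}+\mu\Pb_{\mu'}-g(\mu)\ge0$. Thus $g(\mu)=\min_{\mu'}(\Qb_{\mu'}+\mu\Pb_{\mu'})$ is concave, and hence continuous. Since $\Pb_{\mu'}\le g(\mu')/\mu'$, we get
\[
\bar\rho=g(\mu')-g(\mu)+(\mu-\mu')\Pb_{\mu'}\to0\qquad(\mu'\to\mu).
\]
By (\ref{mart}), (\ref{R2}) and the Cauchy--Schwarz inequality, $|\Qb_{\mu'}-\Qb_\mu|\le2\bar\rho+C\sqrt{(1+g(\mu'))\bar\rho}\to0$. So $\Pb_\mu=(g(\mu)-\Qb_\mu)/\mu$ is continuous in $\mu$.

By (\ref{F3}) and monotonicity, $\Pb_\mu\ge\E[(e^A-1)/H;\ H\ge\mu e^A]$. This tends to infinity as $\mu\downarrow0$, because $\E[1/H]=\infty$. Comparison with $p^{\rm wf}$ gives $\mu\Pb_\mu\le g(\mu)\le C+\mu(1-\eta)\al$, with $C$ independent of $\mu$. Hence $\Pb_\mu<\al$ for large $\mu$, and some price has $\Pb_\mu=\al$.

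\emph{Step 4, Finite Storage:} Summing the first expression in (\ref{mart}) and using (\ref{dyn}) gives (\ref{id}). The conditional mean rate in any slot is at most $\ell_B=\log(1+B)$. Thus $\E[Q_{t+k}|\F_t]\ge X_t-(k-1)\ell_B$, and
\[
\sum_{k=1}^t\E[Q_{t+k}|\F_t]\ge\tfrac12X_t\min\{t,\ X_t/(2\ell_B)\}.
\]
A finite average delay therefore implies $\E\min\{X_t,t\}^2=O(t)$. Since $X_t\le\sum_{n\le t}A_n$, we also have
\[
X_t\le(1+\lam)\min\{X_t,t\}+\Big|\sum_{n\le t}(A_n-\lam)\Big|.
\]
Hence $\E X_t^2=O(t)$. As $U(x)=o(x^2)$, it follows that $\E U(X_t)=o(t)$.

\section*{Appendix D: Proof of Theorem \ref{th:low}}
Consider a policy with finite mean backlog $\Qb_\mu+\Delta$. By Lemma~\ref{le:id},
\begin{equation}\label{pen}
\Delta=\limsup_{t\to\infty}\frac1t\sum_{n\le t}\E[\rho_n+\mu O_n].
\end{equation}
All estimates below are uniform over such policies.

\subsection*{A. The Inverse-Square Bound}
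We may assume that $\Delta\le1$. Put $\Gamma_0=0$, $\Gamma_n=(N\lceil n/N\rceil-n)(\alpha_n-\al)$ and $G_n=Z_n-W(X_n)+\Gamma_n$. Since $U=J+\mu W$,
\[
G_n-G_{n-1}=\xi_n-O_n-(\rho_n-j_n)/\mu,
\]
where
\[
\xi_n=[\alpha_n-\al+\Gamma_n-\Gamma_{n-1}]-[p_n^*-\al+W(X_n^*)-W(X_{n-1})].
\]
The first bracket equals $N(\alpha_n-\al)$ at the start of a block and zero elsewhere. Thus $\E[\xi_n|\F_{n-1}]=0$.

Let $x_0=2(\Qb_\mu+2)$ and $h_0=\mu e^{x_0+q_+}$. Suppose that $X_{n-1}\le x_0$ and $A_n\in\mathcal I$. For $H_n\ge h_0$, the variable $\xi_n$ depends on $H_n$ only through the term $-(e^{Q_n}-1)/H_n$. Its values on $[h_0,2h_0]$ and on $[4h_0,\infty)$ differ by at least $q_-/(4h_0)$. So $|\xi_n|\ge q_-/(8h_0)$ throughout one of these ranges. Consequently $\Pr[|\xi_n|\ge c\,|\,\F_{n-1}]\ge c$ on $\{X_{n-1}\le x_0\}$. On that event we also have $|G_{n-1}|\le2B$ for large $B$.

Let $f$ be the convex function with $f(0)=0$ and $f'(y)=\max\{-1,\min\{1,y/(3B)\}\}$. It is $1$-Lipschitz, and $f''=1/(3B)$ on $(-3B,3B)$. Therefore
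\[
\E[f(G_n)-f(G_{n-1})]\ge\frac cB\Pr[X_{n-1}\le x_0]-\E\big[O_n+(\rho_n+|j_n|)/\mu\big].
\]
Average over $n\le t$. The left side tends to zero by (\ref{JU}) and Lemma~\ref{le:id}. By Markov's inequality, the average of the probabilities is eventually at least $1/2$. By (\ref{R2}), (\ref{pen}) and the Cauchy--Schwarz inequality, we obtain $c/B\le C\sqrt\Delta$.

\subsection*{B. The Burst Bound}
Let $m=\lceil2Kx_B/\log B\rceil=O(\sqrt B)$. Mark slot $n$ if
\begin{itemize}
\item $A_n\ge(1+1/K)x_B$, and none of the previous $m$ arrivals is this large;
\item $\sum H_i\le2m$ and $\sum1/H_i\le B^{3/4}$, where the sums run over the window $n\le i<n+m$.
\end{itemize}
The windows of marked slots are disjoint. The requirements that do not involve $A_n$ are independent of $A_n$ and hold with probability $1-o(1)$. Indeed, $m\Fb(x_B)\le m\lam/x_B\to0$, and the law of large numbers handles $\sum H_i$. For the last sum, use $m\Pr[H<B^{-5/8}]\to0$, $\E[1/H;H\ge B^{-5/8}]=O(\log B)$ and Markov's inequality.

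Fix a marked slot $n$. Put $M=\min\{A_n,Kx_B\}$ and $y=(M/x_B)^2$. At most $B+m\am$ units of energy are spent in the window, so
\begin{equation}\label{sumv}
\sum v_i\le(1+o(1))B.
\end{equation}
By concavity,
\[
r_i\le\log(1+H_i\sqrt B)+p_i/\sqrt B\le\tfrac12\log B+H_i+p_i/\sqrt B.
\]
It follows that, for $0\le k<m$,
\[
Q_{n+k}\ge \tilde q_k:=M-\tfrac k2\log B-C\sqrt B.
\]
Suppose that $\tilde q_k\ge\sqrt B$. If $r^*_{n+k}\ge B^{1/4}$, then $w_{n+k}\ge\exp(B^{1/4})/(2m)$. Otherwise (\ref{F2}) gives $\mu w_{n+k}\ge U'(\tilde q_k-B^{1/4})$. In both cases $\mu w_{n+k}\ge(2-o(1))\tilde q_k/\log B$, by Lemma~\ref{le:U}. These $\tilde q_k$ sum to $(1-o(1))M^2/\log B$, so
\begin{equation}\label{sumw}
\sum w_i\ge(1-o(1))\frac{2M^2}{\mu\log^2B}=(1-o(1))By.
\end{equation}
Applying $\log t\le t-1$ with $t=yv_i/w_i$ in (\ref{R1}) gives $\rho_i\ge\mu[w_i\log y-(y-1)v_i]$. Since $(1+1/K)^2\le y\le K^2$, (\ref{sumv}) and (\ref{sumw}) show that the regret in the window is at least $(1-o(1))\mu B\psi(y)$. Summing over the marked slots in (\ref{pen}) completes the proof.

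\section*{Appendix E: Proof of Theorem \ref{th:up}}
In both parts, $\E A^b<\infty$ for all $b<a$. Choose $\nu/2<\beta<\min\{\nu,1\}$ if $a<6$, and $\beta=1$ if $a=6$. Then
\begin{equation}\label{beta}
2+2\beta<a,\qquad\nu\le2\beta\le1+\beta.
\end{equation}
Fix $\epsilon\in(0,1/2)$. With $\hat y=y/(1-\epsilon)$, define
\[
\psi_\epsilon(y)=(\psi(\hat y)+\epsilon\hat y)\one\{\hat y>1\},\qquad\kappa(z)=\mu z\,\E\psi_\epsilon((A/x_z)^2).
\]
In part 1, $\Fb(x_z\sqrt y)\le C(zy)^{-a/2}(1+|\log y|)^a$ for $y\ge1/2$ and large $z$. Integration by parts gives $\kappa(z)=O(z^{-\nu})$. In part 2, Potter's bound and dominated convergence give
\begin{equation}\label{kap}
\kappa(z)\sim k_\epsilon\,\mu z\Fb(x_z),\qquad k_\epsilon=(1-\epsilon)^{-a/2}\Big(\frac1{\nu^2}+\frac{\epsilon a}{2\nu}\Big).
\end{equation}

\subsection*{A. Analysis of One Budgeted Cycle}
\begin{Lemma}\label{le:one}
Fix a sufficiently small $\gamma$, and let $\Xi=\sum_{n\le T}(\alpha_n-p_n)$. There are $z_1,u_0>0$ such that, uniformly in $z\ge z_1$ and $|u|\le u_0$, the moments $\E S^b$ are bounded for each $b<a$, and
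\begin{align}
|\E\Xi+\varphi(u)|&\le Cz^{-\beta},\label{steer}\\
\E\sum_{n\le T}\rho_n&\le\kappa(z)\E T+Cu^2+Cz^{-\nu-c_1}.\label{cost}
\end{align}
Here $c_1>0$, $\varphi(0)=0$, and $\varphi(u)/u\ge c$ for $u\ne0$.
\end{Lemma}
\begin{IEEEproof}
\emph{Step 1, Moments:} For large $z$ we have $\theta_n\ge z^{-2\gamma}$. Suppose that $Q_n>s$. The nominal rate is at least $r_n^*+\log\theta_n$, and (\ref{F2}) gives $r_n^*\ge\min\{s/2,\log(H_nU'(s/2)/\mu)\}$. By Lemma~\ref{le:U}, the nominal rate satisfies
\begin{equation}\label{rate}
r_n\ge\ell-\log^+(1/H_n),\qquad\ell=(\tfrac12-5\gamma)\log z.
\end{equation}
For $Q_n\le s$, the nominal actions are those of the priced policy, except in the steering slot. The policy that never switches is therefore regular, uniformly in $z$ and $u$. After a switch, the fallback rule starts from a backlog that is at most the cycle size of that policy. Two applications of Lemma~\ref{le:cyc} bound $\E S^b$. All nominal and actual powers are at most $C(1+Q_n)$, so (\ref{path}) holds.

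\emph{Step 2, Steering:} Let $A_1\in\mathcal I$. For large $z$, the first action causes no switch. It minimizes $\mu e^{-u}p+U(A_1-r)$, so $\rho_1\le\mu(1-e^{-u})(p_1-p_1^*)$. By (\ref{F4}), $|r_1-r_1^*|\le|u|$. If the two rates differ, the larger one is positive, and (\ref{F1}) bounds $\max\{v_1,w_1\}$ by a constant. Hence $|p_1-p_1^*|\le C|u|$ and $\rho_1\le Cu^2$.

There is a $t_0$ such that, for every $q\in\mathcal I$, the nondecreasing function $t\mapsto r^*(q,e^t)$ equals $0$ below $-t_0$ and $q$ above $t_0$. Thus
\[
\int_{-t_0-1}^{t_0+1}|r^*(q,e^{t+u})-r^*(q,e^t)|\,dt=q|u|.
\]
The density of $\log H$ is bounded below on this interval, so $\E[|r_1-r_1^*|;A_1\in\mathcal I]\ge c|u|$. By (\ref{JU}), $-\operatorname{sgn}(u)\,j_1\ge|r_1-r_1^*|$. Therefore $\varphi(u)=\E[\rho_1-j_1;A_1\in\mathcal I]/\mu$ has the stated properties if $u_0$ is small.

Optional stopping in (\ref{mart}) and Wald's identity over frames give $\mu\E\Xi=\E\sum_{n\le T}(j_n-\rho_n)$. Apart from the steering slot, the summands vanish unless some $\theta_n<1$ or a switch occurs. Either event forces $S\ge c\sqrt z$. By (\ref{path}) and (\ref{beta}), these summands contribute at most $C\E[S^2\log(2+S);S\ge c\sqrt z]\le Cz^{-\beta}$ in absolute value. This proves (\ref{steer}).

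\emph{Step 3, Exceptional Cycles:} Let $\mathcal G$ be the event that
\begin{enumerate}
\item $S\le m$;
\item at most one of the $A_n$ with $n\le m$ exceeds $s$;
\item $\sum_{n\in\Lambda}(\min\{A_n,s\}+\log^+(1/H_n))\le C_0|\Lambda|+s\log^2z$ for every interval of slots $\Lambda\subset[1,m]$;
\item $\sum_{n\le m}\min\{1/H_n,m\}\le m\log^2z$.
\end{enumerate}
A summand $Y$ in condition 3 satisfies $\E e^{Y/s}\le e^{C_0/s}$ for a suitable constant $C_0$. This follows from $e^x\le1+2x$ on $[0,1]$, $\E H^{-1/2}<\infty$ and Jensen's inequality. Likewise, a summand $Y$ in condition 4 satisfies $\E e^{Y/m}\le1+2(1+\log m)/m$. By Chernoff's bound, these two conditions fail with probability at most $Cm^2e^{-\log^2z}$.

The first two conditions fail with probability at most $C(m^{-b}+m^2s^{-2b})$, for any $b<a$. Take $\gamma<\nu/(2+4a)$ and $b$ close to $a$. Then $\Pr[\mathcal G^c]\le Cz^{-a/2-c}$. By (\ref{path}), the total regret has bounded moments of every order $k<a/2$. H\"older's inequality, with $k$ close to $a/2$, gives
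\begin{equation}\label{bad}
\E\Big[\sum_{n\le T}\rho_n;\ \mathcal G^c\Big]\le Cz^{-(a/2+c)(1-1/k)}\le Cz^{-\nu-c_1}.
\end{equation}

\emph{Step 4, No Switch Occurs on $\mathcal G$:} Let $n_*$ be the slot of the cycle whose arrival exceeds $s$, and put $M=A_{n_*}\le m$. If there is no such slot, put $n_*=\infty$ and $M=0$. Let $y=(M/x_z)^2$. Then $\theta_n=1$ before $n_*$, and $\theta_n=\theta:=\min\{1,1/\hat y\}$ from $n_*$ on.

Consider the slots of the cycle up to and including the switch, if there is one. For such a slot $n$, let $k$ be the last earlier slot with $Q_k\le s$, or $k=0$ if there is none. Then $Q_n\le s+\sum_{k<i\le n}A_i-\sum_{k<i<n}r_i$. By (\ref{rate}) and condition 3,
\[
Q_n\le s_1+\one\{n\ge n_*\}\big[M-(n-n_*)(\ell-C_0)\big]^+,\qquad s_1=2s\log^2z.
\]
Since $ms_1=o(z)$, we get $\sum Q_n\le M^2/(2(\ell-C_0))+o(z)$. By Lemma~\ref{le:U}, $U'(q)\le s+(1+o(1))q/\log s$ uniformly in $q$. Therefore
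\begin{equation}\label{sumU}
\sum U'(Q_n)\le\frac{(1+o(1))\mu zy}{(1-4\gamma)(1-10\gamma)}+o(z)\le\mu z\Big[\Big(1+\frac\epsilon2\Big)y+\frac\epsilon4\Big]
\end{equation}
if $\gamma$ is small and $z$ is large.

The slots with $n<n_*$ or $Q_n\le s$ request energy $O(ms_1)=o(z)$ in total. Each other slot requests at most $\theta U'(Q_n)/\mu$. Since $\theta y\le1-\epsilon$, the total request is at most $(1-\epsilon/4)z+o(z)<z$. Hence there is no switch, and (\ref{sumU}) holds for the whole cycle.

\emph{Step 5, Regret on $\mathcal G$:} If $\hat y\le1$, only the steering slot has regret. Let $\hat y>1$, and consider a slot $n\ge n_*$ with $Q_n>s$. We have $r_n^*-r_n\le\log\hat y$, so
\[
\rho_n\le U'(Q_n)\log\hat y-(1-1/\hat y)\mu p_n^*.
\]
Since $Q_n,H_n\le m$, (\ref{F3}) gives $r_n^*=O(\log z)$. Then (\ref{F2}) gives $\mu w_n\ge(1-o(1))U'(Q_n)$. As $p_n^*\ge0$ and $U'(Q_n)\le\mu m$, it follows that
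\[
\mu p_n^*\ge(1-o(1))U'(Q_n)-\mu\min\{1/H_n,m\}.
\]
The right side of (\ref{sumU}) is at most $\mu z\hat y$. By condition 4, the regret in these slots is therefore at most
\[
\mu z\hat y\,[\log\hat y-1+1/\hat y+o(1)]+o(z)\le\mu z\psi_\epsilon(y).
\]
Thus the total regret on $\mathcal G$ is at most $Cu^2+\sum_{n\le T}\mu z\psi_\epsilon((A_n/x_z)^2)$. Wald's identity and (\ref{bad}) prove (\ref{cost}).
\end{IEEEproof}

\subsection*{B. Control of the Battery Level}
We choose $\epsilon$, $\delta$, $K$ and $z_0$ in this order, and then let $B$ be large. In particular, $z_0\ge z_1+2$ and $Kz_0^{-\beta}\le u_0$. Let
\[
f(z)=-\log(1+z)-\delta\log(1+B-z),
\]
and write $d=d(z)$. Direct calculation gives $|f'|\le2/d$ on $[0,B]$, $f'\le-\delta/(2d)$ below $\mathcal Z$, and $f'\ge\delta/(2d)$ above $\mathcal Z$. Let $z+Y$ be the energy at the end of a step that starts from $z$.

\emph{Interior steps:} Here $Y=\Xi-\sum_{n\le T}O_n$ and $|Y|\le CS^2$. The overflow is at most $\am T\,\one\{\am T>B-z\}$, so (\ref{beta}) gives
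\begin{equation}\label{over}
\E\sum_{n\le T}O_n\le Cd^{-2\beta}.
\end{equation}
The remainder $f(z+Y)-f(z)-f'(z)Y$ is at most $C(|Y|/d)^{1+\beta}$ if $|Y|\le d/2$. In all cases it is at most $\log(1+|Y|)+2|Y|/d$. By (\ref{beta}), $Y$ has a bounded moment of some order above $1+\beta$, so the mean remainder is at most $Cd^{-1-\beta}$. Together with (\ref{steer}), this gives
\[
\E f(z+Y)-f(z)\le-c|u||f'(z)|+Cd^{-1-\beta},
\]
where $c$ and $C$ do not depend on $\delta$, $K$ or $z_0$. For large $K$, the drift is thus at most $-c\delta Kd^{-1-\beta}$ outside $\mathcal Z$. Inside $\mathcal Z$ it is at most $C_\delta B^{-1-\beta}$.

\emph{Boundary steps:} In a lower boundary step, the silent period has finite moments of all orders. By Lemma~\ref{le:cyc} and (\ref{path}), the mean of $\sum(\rho_n+\mu O_n)$ and the second moment of the duration are bounded in terms of $z_0$. The step ends with at least $2z_0$ units of energy, so the first term of $f$ falls by at least $\log2$. By convexity, the second term rises by at most $Y\log(1+B)/(B-z)$, whose mean tends to zero. An upper boundary step discards at most $2z_0$ and changes $f$ by at most $-\delta\log2+o(1)$. In both cases the drift is at most $-\delta/2$.

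\emph{Summation:} Consider the steps that start before time $t$. There are at most $2t$ of them, because upper boundary steps are never consecutive. Whether a step is included is known when it starts. The durations have bounded second moments, so the expected total duration is at most $t+O(\sqrt t)$. Let $\sum_{\rm out}$ denote the sum over the interior steps that start outside $\mathcal Z$. Since $f$ is bounded on $[0,B]$, summing the drifts gives
\begin{equation}\label{occ}
\limsup_{t\to\infty}\frac1t\E\sum_{\rm out}\Big(\frac Bd\Big)^{1+\beta}\le\frac{C_\delta}K,\qquad
\limsup_{t\to\infty}\frac1t\E\,\#\{\text{boundary steps}\}\le C_\delta B^{-1-\beta},
\end{equation}
where $C_\delta$ does not depend on $K$ or $z_0$.

\subsection*{C. Completion of the Proof}
Let $\chi=\min\{\nu+c_1,2\beta\}$, so that $\nu\le\chi\le1+\beta$. By (\ref{cost}) and (\ref{over}), an interior step satisfies
\[
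\E\sum_{n\le T}(\rho_n+\mu O_n)\le\kappa(z)\E T+CK^2d^{-\chi}.
\]
By (\ref{id}) and $U\ge0$, the sum of these costs over all steps, per unit time, bounds $\Delta(B)$. Inside $\mathcal Z$ we have $d\ge\delta B/3$. Outside $\mathcal Z$ we use (\ref{occ}) and the inequality $d^{-k}\le B^{-k}(B/d)^{1+\beta}$, which holds for $k\le1+\beta$.

In part 1, $\kappa(z)\le Cd^{-\nu}$, and we obtain $\Delta(B)=O(B^{-\nu})$.

In part 2, $\kappa$ is regularly varying with index $-\nu$, and $\nu<\chi\le1+\beta$. For large $z_0$, Potter's bound gives $\kappa(z)\le C\kappa(B)(B/d)^{1+\beta}$ in every interior step. Since $\E T$ is bounded in these steps,
\[
\Delta(B)\le\sup_{z\in\mathcal Z}\kappa(z)+\frac{C_\delta}K\kappa(B)+O(B^{-\chi}).
\]
The last term is $o(\kappa(B))$. By (\ref{kap}),
\[
\limsup_{B\to\infty}\frac{\Delta(B)}{\mu B\Fb(x_B)}\le k_\epsilon\Big((1-3\delta)^{-\nu}+\frac{C_\delta}K\Big).
\]
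Letting $K\to\infty$, then $\delta\to0$, and then $\epsilon\to0$ completes the proof.

\section*{Appendix F: Proof of Theorem \ref{th:log}}
\emph{Step 1, Policies with Bounded Power:} Suppose that $p_n\le\bar p$ and that the mean backlog is finite. Let $f(0)=0$ and $f'(x)=\min\{x,K\}$. This function is convex and superadditive on $[0,\infty)$, so
\[
f(X_n)\ge f(X_{n-1})+f(A_n)-Q_n\log(1+H_n\bar p).
\]
The gain $H_n$ is independent of $Q_n$, and $\liminf_t\E f(X_t)/t=0$. Averaging and letting $K\to\infty$ shows that the mean backlog is at least
\begin{equation}\label{peak}
\E A^2/(2\log(1+\bar p)).
\end{equation}

\emph{Step 2, The Fallback Rule:} Let the fallback rule serve an adapted substream $0\le A_n'\le A_n$, with frame totals $\widehat A_k'$. Its backlog $Y_k$ after frame $k$ satisfies $Y_k\le(Y_{k-1}-R_k)^++\widehat A_k'$, and hence
\[
Y_k^2\le Y_{k-1}^2+R_k^2+(\widehat A_k')^2-2Y_{k-1}(R_k-\widehat A_k).
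\]
Since $\E R_k>\lam L$, the mean backlog is at most
\begin{equation}\label{fall}
C\big(1+\limsup_n\E(A_n')^2\big),
\end{equation}
where $C$ depends only on $\lam$ and the energy source. Take $A_n'=A_n$ and use $\E A^2\ge\lam^2$. Comparison with (\ref{peak}) for $\bar p=B$ proves part 1.

\emph{Step 3, The Example:} In each slot, let $\lam-\log B/\sqrt B$ nats arrive, together with a burst of $\sqrt B$ nats with probability $\log B/B$. Then $\E A=\lam$ and $\E A^2\ge\log B$, so (\ref{peak}) gives the lower bound in part 2.

To bound $D(B)$, place the unused fraction $\eta$ of each harvest in a reserve of capacity $B^{3/4}$. The reserve and the fallback account fit in the battery for large $B$. A burst joins an \emph{express queue} if that queue is empty and the reserve is full. All other data is served by the fallback rule.

When the express queue is nonempty and $H_n\ge1$, raise the offered fallback power $p$ to $(p+1)B^{1/4}$, and pay the difference from the reserve. This adds at least $\frac14\log B$ nats of service, which go to the express queue. A burst needs at most $k_B=\lceil4\sqrt B/\log B\rceil$ such slots. They use energy at most $(w_0+1)B^{1/4}k_B\le B^{3/4}$, so the policy is feasible. The mean express backlog is at most $(\log B/B)\sqrt B\,k_B/\Pr[H\ge1]=O(1)$.

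Let $t=\lceil B^{4/5}\rceil$. A burst in slot $n>2t$ joins the express queue unless one of the following happens in the preceding $2t$ slots: another burst arrives, fewer than $k_B$ of the first $t$ gains are at least one, or the last $t$ slots harvest less than $B^{3/4}/\eta$. These events are independent of $A_n$. By the union bound and Chebyshev's inequality, their total probability is $O(B^{-1/5}\log B)$. The remaining stream thus has
\[
\E(A_n')^2\le2\lam^2+O(B^{-1/5}\log^2B)=O(1),
\]
and (\ref{fall}) gives $D(B)\le C$.

\end{document}
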